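\documentclass[a4paper, 11pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Indistinguishable measures on metric spaces, Banach spaces, and Wasserstein spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We show that negative type, the usual sufficient condition for comparing distributions through distances, is also necessary. On a metric space that is closed under $\ell^p$-sums, the ball divergence separates probability measures, distance profiles identify them, and a strictly proper ensemble score based on distances exists, each if and only if the $p$-th power of the metric is negative definite. All three properties therefore fail on $L^p$ for every $p>2$, and on every $p$-Wasserstein space over $\R^d$ with $d\ge2$. For $p>10$ and every $m$, we construct mutually singular probability measures on $L^p$ that cannot be told apart by the distribution of the distance matrix of any $m$ observations.
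\end{abstract}

\section{Introduction}

Observations such as curves, covariance operators or distributions often enter a statistical analysis only through their pairwise distances. Energy statistics, maximum mean discrepancies of radial kernels and the associated scoring rules all work in this way. The first requirement on such a method is that it can tell any two probability measures apart. The purpose of this paper is to determine on which infinite dimensional spaces this requirement can be met.

The known positive results rest on negative type. If $(X,\rho)$ is a complete separable metric space and some power $\rho^p$ is negative definite, then $\exp(-\rho^p)$ is an integrally strictly positive definite kernel; see \citet[Proposition 5.2]{ZGD} and \citet[Theorem 4.2]{Guella}. In particular, \citet{ZGD} obtain characteristic radial kernels on Hilbert spaces and on $L^p$ for $1<p\le 2$. On infinite dimensional $L^p$-spaces with $p>2$, all continuous radial kernels are constant \citep{BDK}, and the energy distance requires strong negative type \citep{Lyons}.

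These obstructions concern positive definiteness. They leave open whether distances could be used in some other way, and several methods have been designed to do so. The ball divergence of \citet{Pan18} is
\begin{equation}\label{eq:BD}
\mathrm{BD}(P,Q)=\int_{X\times X}\Big((P-Q)\big(B(x,\rho(x,y))\big)\Big)^2\diff(P\otimes P+Q\otimes Q)(x,y),
\end{equation}
where $B(x,r)$ is the closed ball. It is non-negative on every metric space. Related notions are the ball covariance \citep{Pan20}, the metric distribution function \citep{Wang} and distance profiles \citep{Dubey}. In forecast evaluation, one might similarly hope to replace kernel scores, which compare the outcome with two members of an ensemble, by scores that use more members at a time.

Measures on a separable Banach space are determined by their values on all balls \citep{PreissTiser}. The methods above, however, only use balls centered at possible observations. Accordingly, \citet[Theorem 2]{Pan18} assume that one of the measures has full support. \citet{Davies} constructed a compact metric space with two different measures that agree on all balls, so the assumption cannot be dropped on a universal space such as $C([0,1])$. See \citet{vanDelft} for a recent study of the metric spaces on which balls determine measures. We are not aware of an earlier result that settles the question for $L^p$ with $p>2$ or for multivariate Wasserstein spaces, or of an analogue of Davies's example for intersections of two or more balls in any metric space.

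In Section \ref{sec:metric}, we prove a dichotomy for metric spaces that are closed under $\ell^p$-sums. Either $\rho^p$ is negative definite, and a radial kernel already solves the problem, or the ball divergence, distance profiles and all ensemble scores based on distances fail. Section \ref{sec:Banach} applies this to Banach spaces and then turns to statistics of higher order. We show that on $L^p$ with $p>10$, and hence on $C([0,1])$, no $U$-statistics of bounded order that are computed from distances separate probability measures. Section \ref{sec:measures} gives the complete form of the dichotomy for Wasserstein spaces over $\R^d$. The definitions and a product construction used throughout are collected in Section \ref{sec:prelim}, and open questions are listed in Section \ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Comparing measures through distances}

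Throughout, $(X,\rho)$ is a complete separable metric space, $\mathcal{M}_1(X)$ is the set of its Borel probability measures, and $1\le p<\infty$. The total variation norm of a signed measure is $\|\cdot\|_{TV}$. A bounded continuous positive definite kernel $k$ is \emph{characteristic} if $\int\int k\diff(P-Q)\diff(P-Q)>0$ for all $P\ne Q$ in $\mathcal{M}_1(X)$. The function $\rho^p$ is \emph{negative definite} if $\sum_{i,j}c_ic_j\rho(x_i,x_j)^p\le0$ for all finite families with $\sum_ic_i=0$.

\begin{definition}
Two measures $P,Q\in\mathcal{M}_1(X)$ are \emph{$m$-indistinguishable} if, for all $x_1,\dots,x_m\in\supp(P+Q)$, the map $y\mapsto(\rho(x_1,y),\dots,\rho(x_m,y))$ has the same distribution under $P$ and under $Q$.
\end{definition}

Such measures agree on all intersections of $m$ balls centered in $\supp(P+Q)$. In particular, they have the same support and the same distance profiles on it, and $\mathrm{BD}(P,Q)=0$. Suppose that $m+1$ independent points are drawn, some from $P$ and the others from $Q$. Changing the distribution of one point at a time, we see that the law of their distance matrix does not depend on which points come from which measure. Measures that are $m$-indistinguishable for all $m$ are equal, by the $\pi$-$\lambda$ theorem.

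\begin{definition}
A \emph{distance score} is a scoring rule of the form
\[
S(P,y_0)=\int_{X^m}h\big((\rho(y_i,y_j))_{0\le i<j\le m}\big)\diff P(y_1)\cdots\diff P(y_m)
\]
for some $m\in\mathbb{N}$ and some continuous function $h$. We write $S(P,Q)=\int S(P,y)\diff Q(y)$, and call $S$ \emph{strictly proper} if $S(Q,Q)<S(P,Q)$ for all finitely supported $P\neq Q$.
\end{definition}

A distance score can be estimated without bias from the distances among the outcome and $m$ ensemble members, as with the fair scores of \citet{Ferro}. The energy score and the kernel scores of continuous radial kernels are examples with $m=2$. Asking for propriety only on finitely supported measures makes our negative results stronger.

\begin{definition}\label{def:sums}
The space $X$ is \emph{closed under $\ell^p$-sums} if it has a dense subset $X_0$ with the following property. For every finite $F\subseteq X_0$ and every summable sequence of weights $w_n\ge0$, there is a map $T:F^{\mathbb{N}}\to X$ with $\rho(Tx,Ty)^p=\sum_nw_n\rho(x_n,y_n)^p$.
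\end{definition}

\subsection{Factorization norms}

For a function $E:Z\times Z'\to\R$, let $\gamma(E)$ be the infimum of $\sup_z\|u(z)\|\sup_{z'}\|v(z')\|$ over all representations $E(z,z')=\langle u(z),v(z')\rangle$ in a Hilbert space. This is a norm that dominates the supremum norm. If $Z=Z'$, then setting the diagonal of $E$ to zero at most doubles $\gamma(E)$. We use Grothendieck's inequality, with a constant less than $2$, in the following form \citep[see][]{Pisier}. If $Z,Z'$ are finite and $\gamma(E)\le1/2$, then $E$ is a convex combination of functions $\theta(z)\theta'(z')$, where $\theta$ and $\theta'$ take values in $\{-1,1\}$.

Let $\mathcal{E}$ be the class of all symmetric functions $E$, on arbitrary sets $Z\times Z$, with $\gamma(E)\le1$. Section \ref{sec:Lp} requires a larger class. We call $R:Z\times Z\to\R$ \emph{$p$-sparse} if there are countably many sets $A_t,O_t\subseteq Z$ and numbers $a_t>0$ such that the $O_t$ are pairwise disjoint, $A_t\cap O_t=\emptyset$, $R$ vanishes outside $\bigcup_tA_t\times O_t$, and
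\begin{equation}\label{eq:sparse}
\gamma\big(R|_{A_t\times O_t}\big)\le a_t\quad\text{for all $t$},\qquad\sum_{t:\,z\in A_t}a_t^p\le1\quad\text{for all $z\in Z$}.
\end{equation}
Let $\mathcal{E}_p$ consist of the functions $E+R+R^\top$ with $E\in\mathcal{E}$ and $R$ $p$-sparse, where $R^\top(z,z')=R(z',z)$. The members of both classes are bounded by $3$. Both classes are stable under multiplication by numbers in $[-1,1]$, under composition with a map $Z'\to Z$ in both arguments, and under countable block diagonal sums.

\subsection{A product construction}

Our measures are infinite products of signed measures, as in \citet{Davies}. The factors are chosen so that the product is close to an ultrametric space, in the sense of one of the classes above.

\begin{definition}
Let $\mathcal{F}$ be $\mathcal{E}$ or $\mathcal{E}_p$. An \emph{$\mathcal{F}$-template of order $m$ and accuracy $\varepsilon$} consists of a countable set $G$, a signed measure $\lambda$ on $G$ and symmetric functions $K,U$ on $G\times G$ such that:
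\begin{enumerate}
\item[(T1)] for all $g_1,\dots,g_m\in G$, the image of $\lambda$ under $g\mapsto(K(g_i,g))_{i\le m}$ is the unit mass at $0$;
\item[(T2)] $\|\lambda\|_{TV}\le1+\varepsilon$ and $|\lambda|(\{g\;|\;K(g,g)\ne1\})\le\varepsilon$;
\item[(T3)] $0\le U\le1$, $U(g,g)=K(g,g)$ and $U(g,g')\ge\min\{U(g,g''),U(g'',g')\}$ for all $g,g',g''$;
\item[(T4)] $K-U\in\varepsilon\mathcal{F}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:product}
Suppose that $\mathcal{F}$-templates of order $m$ exist for every accuracy, and let $0<\eta\le1/6$. Then there are a separable ultrametric space $(\Omega,V)$ and a function
\begin{equation}\label{eq:D}
D(x,y)=\int_0^1\big(1+E_r(x,y)\big)\one\{V(x,y)>r\}\diff r,\quad x,y\in\Omega,
\end{equation}
with $V/2\le D\le3V/2$, such that the following holds.
\begin{enumerate}
\item[(i)] The function $E_r$ belongs to $\eta\mathcal{F}$, and it depends only on the classes of its arguments for the equivalence relation $V\le r$. It is the same for all $r$ in an interval $[2^{-n-1},2^{-n})$.
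\item[(ii)] If $T:\Omega\to X$ satisfies $\rho(Tx,Ty)^p=D(x,y)$, then the closure of $T(\Omega)$ carries two mutually singular, $m$-indistinguishable probability measures.
\item[(iii)] If the templates are finite and $K(g,g)=1$ for all $g$, then $\Omega$ is compact, and $V$ takes only finitely many values above any $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n\ge2$, take a template $(G_n,\lambda_n,K_n,U_n)$ of accuracy $\eta2^{-n}$. Let $G_1=\{+,-\}$, $\lambda_1=\delta_+-\delta_-$ and $K_1=U_1=0$. Let $\Omega$ be the set of $x\in\prod_nG_n$ with $K_n(x_n,x_n)=1$ for all large $n$. For $x\in\Omega$, the numbers
\[
s_n(x)=\prod_{i\le n}\big(1-K_i(x_i,x_i)/2\big)\in[2^{-n},1]
\]
decrease to zero. Put $D(x,x)=V(x,x)=0$. If $x$ and $y$ first differ in coordinate $n$, put
\[
D(x,y)=s_{n-1}(x)\big(1-K_n(x_n,y_n)/2\big),\qquad V(x,y)=s_{n-1}(x)\big(1-U_n(x_n,y_n)/2\big).
\]
By (T3), $U_n(g,g')\le U_n(g,g)$, and hence $s_n(x)\le V(x,y)\le s_{n-1}(x)$. Together with (T3), this shows that $V$ is an ultrametric that induces the product topology, and (iii) follows. The bound $|K_n-U_n|\le1/2$ gives $V/2\le D\le3V/2$.

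Let $E_r=0$ for $r\ge1/2$, and for $2^{-n-1}\le r<2^{-n}$, $n\ge1$, let
\[
E_r(x,y)=-2^ns_{n-1}(x)\,\one\{x_i=y_i\text{ for all }i<n\}\,(K_n-U_n)(x_n,y_n).
\]
This function belongs to $\eta\mathcal{F}$. It depends on the first $n$ coordinates, which are constant on the classes of $V\le r$. It vanishes unless $x$ and $y$ first differ in coordinate $n$, in which case $V(x,y)>r$. This proves \eqref{eq:D} and (i).

By (T2), $\bigotimes_n|\lambda_n|$ is a finite measure. Since $\lambda_n(G_n)=1$ for $n\ge2$, the negative parts of the $\lambda_n$ have summable masses. By the Borel--Cantelli lemma, almost every $x$ lies in $\Omega$ and has $\lambda_n(\{x_n\})>0$ for all large $n$. Let $\mu$ have density $\prod_n\operatorname{sign}\lambda_n(\{x_n\})$ with respect to $\bigotimes_n|\lambda_n|$. By dominated convergence, its marginals are $\lambda_1\otimes\dots\otimes\lambda_n$. In particular, $\mu\ne0$ and $\mu(\Omega)=0$.

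Let $D_n(x,y)=s_n(x)$ if $x$ and $y$ agree in the first $n$ coordinates, and $D_n(x,y)=D(x,y)$ otherwise. Fix $x^1,\dots,x^m\in\Omega$, $n\ge2$ and $y_1,\dots,y_{n-1}$. If $x^i$ begins with $y_1,\dots,y_{n-1}$, then
\[
D_n(x^i,y)=D_{n-1}(x^i,y)\big(1-K_n(x^i_n,y_n)/2\big),
\]
and otherwise $D_n(x^i,y)=D_{n-1}(x^i,y)$. Integrating over $y_n$ and using (T1), we find that $(D_n(x^i,\cdot))_{i\le m}$ and $(D_{n-1}(x^i,\cdot))_{i\le m}$ map $\mu$ to the same measure. This measure is zero because $D_1=1$. As $D_n\to D$ pointwise, we obtain
\[
\int\psi\big(D(x^1,y),\dots,D(x^m,y)\big)\diff\mu(y)=0
\]
for all bounded continuous $\psi$. A map $T$ as in (ii) is a homeomorphism onto its image, so the normalized images of $\mu^+$ and $\mu^-$ are mutually singular. By the last display, the distances to any $m$ points of $T(\Omega)$ have the same joint law under both. By continuity, the same is true for points in the closure of $T(\Omega)$.
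\end{proof}

\section{Necessity of negative type on metric spaces}\label{sec:metric}

\begin{theorem}\label{thm:main}
Let $X$ be closed under $\ell^p$-sums. Then the following statements are equivalent.
\begin{enumerate}
\item[(a)] The function $\rho^p$ is negative definite.
\item[(b)] There is a continuous characteristic kernel of the form $\varphi(\rho(x,y))$.
\item[(c)] For all $P,Q\in\mathcal{M}_1(X)$, $\mathrm{BD}(P,Q)=0$ implies $P=Q$.
\item[(d)] Any two $1$-indistinguishable probability measures on $X$ are equal.
\item[(e)] There is a strictly proper distance score on $X$.
\end{enumerate}
If they fail, then there are two mutually singular probability measures with the same compact support that agree on every ball centered in this support.
\end{theorem}

That (a) implies (b) is the result of \citet{ZGD} and \citet{Guella} recalled above. The new content is that each of (c), (d) and (e) forces (a). Statements (c) and (d) involve no positivity, and the ensemble size in (e) is arbitrary.

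The proof uses two lemmas. The first shows that a single violation of negative definiteness makes all distance matrices near an equilateral one available, uniformly in the number of points. For a finite $F\subseteq X$, we call a function on $Z\times Z$ \emph{$F$-representable} if it is a finite sum $\sum_fw_f\,\rho(f(z),f(z'))^p$ with maps $f:Z\to F$ and weights $w_f\ge0$.

\begin{lemma}\label{lem:equilateral}
Suppose that $\rho^p$ is not negative definite on the finite set $F$. Then there are $\eta,C>0$ such that, for every finite set $Z$ and every $E\in\eta\mathcal{E}$ on $Z$, the function $(1+E(z,z'))\one\{z\ne z'\}$ is $F$-representable with total weight $C$.
\end{lemma}

\begin{proof}
Write $[\sigma,\sigma']=\int\int\rho^p\diff\sigma\diff\sigma'$, and let $\pi$ be the uniform distribution on $F$. Among signed measures of total mass zero, $[\sigma,\sigma]$ takes positive values by assumption, and negative values at differences of point masses. After scaling, we find $\kappa>0$ and measures $\sigma_\pm$ of total mass zero with $|\sigma_\pm|\le\pi$ and $[\sigma_\pm,\sigma_\pm]=\pm\kappa[\pi,\pi]$.

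Let $\theta:Z\to[-1,1]$ and let $\xi$ be a uniform random sign. Given $\xi$, draw the values $f(z)$ independently from $\pi+\xi\theta(z)\sigma_\pm$. For $z\ne z'$,
\[
\mathbb{E}\,\rho(f(z),f(z'))^p=[\pi,\pi]\big(1\pm\kappa\,\theta(z)\theta(z')\big).
\]
The symmetrization of $\theta\otimes\theta'$ is $\theta_+\otimes\theta_+-\theta_-\otimes\theta_-$, where $\theta_\pm=(\theta\pm\theta')/2$. By Grothendieck's inequality, every member of $\frac14\mathcal{E}$ on $Z$ is therefore a convex combination of functions $\pm\theta\otimes\theta$ with $|\theta|\le1$. The claim follows with $\eta=\kappa/4$ and $C=1/[\pi,\pi]$.
\end{proof}

The second lemma adapts the graph of \citet{Davies}. We divide his step into $N$ small ones, and give each point of negative mass a twin of positive mass. The twins need no further subdivision, and this keeps $\gamma(K-U)$ small.

\begin{lemma}\label{lem:finite}
For every $\varepsilon>0$, there is a finite $\mathcal{E}$-template of order $1$ and accuracy $\varepsilon$ with $K(g,g)=1$ for all $g$.
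\end{lemma}

\begin{proof}
Let $n,N\in\mathbb{N}$, and consider words over the alphabet $I=\{0,\dots,n\}\times\{1,\dots,n\}$ of size $q=n(n+1)$. The set $G$ contains all words of length $N$, each with mass $q^{-N}$. For every word $v$ of length $|v|<N$ and every $a\in\{0,\dots,n\}$, it also contains two \emph{twins} $(v,a,\pm)$ with masses $\pm q^{-|v|-1}$. Thus $\lambda(G)=1$ and $\|\lambda\|_{TV}=1+2N/n$. The \emph{stem} of a word is the word itself, and the stem of $(v,a,\pm)$ is $v$. The set $G(v)$ of points whose stem begins with $v$ has mass $q^{-|v|}$.

Extend the stem of $(v,a,\pm)$ to length $N$ by repeating the symbol $a\notin I$. Let $NU(g,g')$ be the length of the longest common prefix of the extended stems. Then $U$ is $1$ on the diagonal and satisfies the inequalities in (T3). Put $K=U+E$. Here $E(g,g')=1/N$ if one of the two points is of the form $(v,a,-)$, and the other either lies in $\bigcup_bG(v(a,b))$ or equals $(v,a',-)$ with $a'\ne a$. In all other cases $E(g,g')=0$.

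The values of $K$ lie in $\{0,1/N,\dots,1\}$. For (T1), it therefore suffices to show that $\{K(g,\cdot)\ge r/N\}$ has mass zero for $g\in G$ and $1\le r\le N$. Let $w$ be the stem of $g$.
\begin{itemize}
\item If $r\le|w|$ and $v(a,b)$ is the prefix of $w$ of length $r$, then the set is $G(v(a,b))\cup\{(v,a,-)\}$. Its mass is $q^{-r}-q^{-r}$.
\item If $r=|w|+1$ and $g=(w,a,-)$, then it consists of $g$ and its twin, the $n$ sets $G(w(a,b))$, and the $n$ points $(w,a',-)$ with $a'\ne a$. Its mass is $nq^{-r}-nq^{-r}$.
\item In the remaining cases, it consists of $g$ and its twin.
\end{itemize}

For a given $g$, there are at most $N$ points $g'=(v,a,-)$ with $g\in\bigcup_bG(v(a,b))$. The indicator of this relation thus has rows of Euclidean norm at most $\sqrt N$, so its $\gamma$-norm is at most $\sqrt N$. The indicator of the relation between $(v,a,-)$ and $(v,a',-)$, $a\ne a'$, is a difference of two Gram matrices with diagonals bounded by $1$. Hence $\gamma(E)\le2/\sqrt N+2/N$. It remains to choose first $N$ and then $n$ large.
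\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b), and (b) implies (e).} Under (a), $\rho(x,y)^p=\|\Phi(x)-\Phi(y)\|^2$ for a continuous injection $\Phi$ into a separable Hilbert space \citep{Schoenberg}. The composition of the Gaussian kernel with a measurable injection from a Polish space into a separable Hilbert space is characteristic \citep[Proposition 5.2]{ZGD}. Hence $k=\exp(-\rho^p)$ is characteristic. The kernel score $-\int k(x,y)\diff P(x)+\frac12\int\int k\diff P\diff P$ of any kernel as in (b) is a strictly proper distance score.

\emph{(a) implies (c), and (c) implies (d).} Let $\mathrm{BD}(P,Q)=0$. For $P$-almost every $x$, the distribution functions $F_x(r)=P(B(x,r))$ and $G_x(r)=Q(B(x,r))$ agree $\mathrm{d}F_x$-almost everywhere. If $F_x(r)>0$, then $F_x(r)$ is the supremum of $F_x(s)$ over the points of agreement $s\le r$. Hence $F_x\le G_x$. Since $k=\exp(-\rho^p)$ decreases with the distance, $\int\int k\diff P\diff P\le\int\int k\diff P\diff Q$. Adding the same inequality with $P$ and $Q$ exchanged gives $\int\int k\diff(P-Q)\diff(P-Q)\le0$, so $P=Q$. The second implication is immediate from \eqref{eq:BD}.

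For the rest of the proof, suppose that (a) fails. By continuity, it fails on some finite $F\subseteq X_0$. Let $\eta\le1/6$ and $C$ be as in Lemma \ref{lem:equilateral}.

\emph{(d) fails.} Apply Lemma \ref{lem:product} to the templates of Lemma \ref{lem:finite}. By (i) and (iii), the interval $(0,1)$ splits into countably many intervals on which the integrand in \eqref{eq:D} does not depend on $r$. For each $r$, the relation $V\le r$ has finitely many classes. Lemma \ref{lem:equilateral}, applied to the set of classes, shows that the integrand is $F$-representable with total weight $C$. Therefore $D(x,y)=\sum_nw_n\rho(f_n(x),f_n(y))^p$ with maps $f_n:\Omega\to F$ and $\sum_nw_n=C$. Definition \ref{def:sums} now provides a map $T$ as in Lemma \ref{lem:product}(ii). Its image is compact, so this also proves the last assertion of the theorem.

\emph{(e) fails.} Suppose that $S$ is a strictly proper distance score. Then $H(P)=S(P,P)$ is strictly concave on finitely supported measures. After adding dummy variables and symmetrizing, we can write
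\[
H(P)=\int_{X^n}h\big((\rho(y_i,y_j)^p)_{i<j}\big)\diff P(y_1)\cdots\diff P(y_n),
\]
where $n\ge3$, and $h$ is continuous and invariant under permutations of the $n$ indices. Let $\mathcal{C}$ be the convex cone of $F$-representable arrays $(A_{ij})_{1\le i<j\le n}$. Let $\mathcal{C}^+$ be the set of arrays $(A^0_{ij}+\tau)_{i<j}$ with $A^0\in\mathcal{C}$ and $\tau>0$. This set is convex, its closure contains $\mathcal{C}$, and it is open by Lemma \ref{lem:equilateral}.

Take $A=A^0+\tau\in\mathcal{C}^+$, and let $A'$ arise from $A$ by adding $\varepsilon$ to $A_{12}$, where $|\varepsilon|\le\eta\tau/2$. We claim that $h(A)=h(A')$. Replace the index $1$ by two disjoint sets $Y,Y'$ of $M$ copies each. Extend $A^0$ to $Z=Y\cup Y'\cup\{2,\dots,n\}$, with value zero between copies. For $z\ne z'$, add $\tau$, and add a further $\varepsilon$ if one of $z,z'$ is $2$ and the other lies in $Y'$. By Lemma \ref{lem:equilateral}, the result is $F$-representable. We may thus regard $Z$ as a subset of $X$ on which $\rho^p$ has these values.

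For a probability vector $q$ on $\{3,\dots,n\}$, let $\Lambda(y_1,y_2)$ be the integral of $h((\rho(y_i,y_j)^p)_{i<j})$ over $y_3,\dots,y_n$ drawn independently from $q$. The Hessian of $H$ at $q$ is $n(n-1)\Lambda$. Hence the bilinear form $\Lambda$ is negative semidefinite on signed measures on $Z$ with total mass zero. Let $e$ be the difference of the uniform distributions on $Y$ and on $Y'$, and let $f=\delta_2-q$. On $Y\cup Y'$, the function $\Lambda$ is constant off the diagonal and constant on the diagonal, with constants that do not depend on $M$. So $\Lambda(e,e)=O(1/M)$. The numbers $\Lambda(f,f)$ and
\[
\Lambda(e,f)=\Lambda(y,2)-\Lambda(y',2),\quad y\in Y,\ y'\in Y',
\]
do not depend on $M$ either. The Cauchy--Schwarz inequality and $M\to\infty$ give $\Lambda(e,f)=0$. As a homogeneous polynomial in $q$, $\Lambda(e,f)$ thus vanishes identically. Its coefficient of $q_3\cdots q_n$ is $(n-2)!\,(h(A)-h(A'))$, which proves the claim.

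By symmetry, all partial derivatives of $h$ vanish on $\mathcal{C}^+$. Hence $h$ is constant on $\mathcal{C}^+$, and by continuity on $\mathcal{C}$. Then $H$ is constant on $\mathcal{M}_1(F)$, which contradicts strict concavity.
\end{proof}

\begin{example}[Independence]
Let $P,Q$ be the singular measures of Theorem \ref{thm:main}. Toss a fair coin $\xi$, and draw $Y$ from $P$ or from $Q$ according to the result. Then $\xi$ is almost surely a function of $Y$. Nevertheless, $\rho(x,Y)$ is independent of $\xi$ for every $x$ in the support of $Y$. The ball covariance of $Y$ and $\xi$ \citep{Pan20} is therefore zero.
\end{example}

\section{Indistinguishable measures on Banach spaces}\label{sec:Banach}

\subsection{Classical spaces}

For $p>2$, the function $|s-t|^p$ is not negative definite on $\{-1,0,1\}$, because the coefficients $1,-2,1$ give the value $2(2^p-4)$. For $p\le2$, the $p$-th power of a norm is negative definite if and only if the space is linearly isometric to a subspace of an $L^p$-space \citep{BDK}.

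\begin{corollary}\label{cor:Banach}
Statements (a) to (e) of Theorem \ref{thm:main} hold
\begin{enumerate}
\item[(i)] on a separable infinite dimensional $L^p$-space if and only if $p\le2$;
\item[(ii)] on $\ell^p(B)$, for a separable Banach space $B\ne\{0\}$, if and only if $p\le2$ and $B$ is linearly isometric to a subspace of an $L^p$-space;
\item[(iii)] on the Schatten class $S^p$ over $\ell^2$ if and only if $p=2$.
\end{enumerate}
In all other cases, each of the five statements fails.
\end{corollary}

\begin{proof}
All these spaces are closed under $\ell^p$-sums. In (i), let $X_0$ be the simple functions. Finitely many of them lie in an isometric copy of some $\ell^p_N$, and the space contains $\ell^p$ isometrically. In (ii), rearrange coordinates, and in (iii), use block diagonal operators. The claims now follow from the preceding remarks, since for $p\ne2$ the space $S^p$ is not isomorphic to a subspace of an $L^p$-space \citep{McCarthy}.
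\end{proof}

Thus the support assumption of \citet[Theorem 2]{Pan18} can be removed on $L^p$ exactly for $p\le2$. Likewise, the restriction to $p\le2$ in \citet[Corollary 4.4]{ZGD} persists if kernel scores are replaced by arbitrary distance scores.

\subsection{Statistics of arbitrary order on $L^p$-spaces}\label{sec:Lp}

One might try to repair the ball divergence by using the distances to several observations at once. For large $p$, no fixed number of observations is enough.

\begin{theorem}\label{thm:allorders}
Let $10<p<\infty$ and $m\in\mathbb{N}$. Then there are two mutually singular, $m$-indistinguishable probability measures with bounded support on $L^p([0,1])$.
\end{theorem}

Every separable Banach space embeds isometrically into $C([0,1])$, so we obtain the following consequence.

\begin{corollary}\label{cor:allorders}
Let $X$ be $C([0,1])$, or $L^p([0,1])$ with $10<p<\infty$, and let $m\in\mathbb{N}$. There are mutually singular $P,Q\in\mathcal{M}_1(X)$ such that the distance matrix of $m$ independent observations has the same law for all $2^m$ ways of drawing each observation from $P$ or from $Q$.
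\end{corollary}

For these measures, every two-sample $U$-statistic whose kernel is a bounded function of the distances among at most $m$ observations has the same expectation as if both samples came from $P$.

The method of Lemma \ref{lem:finite} cannot prove Theorem \ref{thm:allorders}. For a template of order $2$, the matrix $(K(g,g')\lambda(\{g'\}))$ has square zero by (T1), and trace at least $1-\varepsilon$ by (T2) and (T3). For $\varepsilon<1$, this is impossible if $G$ is finite. The existence of infinite matrices of this kind is one of Grothendieck's formulations of the failure of the approximation property \citep[Section 1.e]{LT}. As in the counterexamples of \citet{Enflo}, \citet{Davie} and \citet{Szankowski}, we pass the trace from one level to the next along an infinite sequence. Here, however, all functions of $m$ distances have to be annihilated, and not only bilinear ones.

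\begin{lemma}\label{lem:infinite}
For $p>10$, there are $\mathcal{E}_p$-templates of every order and every accuracy.
\end{lemma}

\begin{proof}
\emph{Alphabets.} Fix the order $m$, a number $\vartheta$ with $1<\vartheta<2p/(p+10)$, and an integer $N\ge8^4$. For $j\ge0$, put $\beta_j=(-1/2)^j/N$, and let $q_j$ be the smallest power of two with $q_j\ge(2^jN)^\vartheta$. Then $N\le q_j\le q_{j+1}\le8q_j$, and hence $q_{j+1}^4\le q_j^5$. Let $I_j$, $j\ge0$, be disjoint copies of the planes $\mathbb{F}_{q_j}^2$. To the $q_{j+1}^4$ two-letter words $c=c_1c_2$ over $I_{j+1}$, assign distinct polynomials $\phi_c$ over $\mathbb{F}_{q_j}$ of degree at most $5$ without constant term. The graphs of $\phi_c+s$, $s\in\mathbb{F}_{q_j}$, are called \emph{$c$-curves}. They partition $I_j$ into $q_j$ sets of size $q_j$. For $c\ne c'$, a $c$-curve and a $c'$-curve share at most $5$ points.

\emph{Words.} Consider finite words over $\bigcup_jI_j$. A word whose last letter is in $I_j$ has \emph{type} $j$ and \emph{weight} $\beta_j$. Let $\langle v\rangle$ be the set of non-empty prefixes of $v$. For finite sets $x,y$ of non-empty words, let $K(x,y)$ be the total weight of $x\cap y$.

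Let $M_j$ be the operator on signed measures on words that appends a uniformly distributed letter from $I_j$. Let $\delta$ be the unit mass at the empty word, and define
\[
\sigma_0=(1+M_0+\dots+M_0^{N-1})\delta,\qquad\sigma_{j+1}=-(1+M_{j+1})M_j\sigma_j.
\]
Then $\|\sigma_j\|_{TV}\le2^jN$ and
\begin{equation}\label{eq:telescope}
(M_{j+1}^2M_j-1)\sigma_j=(M_j-1)\sigma_j-(M_{j+1}-1)\sigma_{j+1}.
\end{equation}
Suppose that $v$ is charged by some $\sigma_j$ and has $n_i$ letters from $I_i$. Its letters appear in the order of their alphabets, $n_0\le N$, $n_i\le2$ for $i\ge1$, and $n_{i+1}>0$ implies $n_i>0$. So $n_i\beta_i+n_{i+1}\beta_{i+1}$ is zero or has the sign of $\beta_i$. Pairing the terms of $\sum_in_i\beta_i$ from $i=1$ on, and then from $i=2$ on, gives
\begin{equation}\label{eq:stemweight}
(n_0-1)^+/N\le K(\langle v\rangle,\langle v\rangle)\le n_0/N.
\end{equation}

\emph{The set $G$.} A \emph{site} is a tuple $t=(j,v,c,\ell)$, where $v$ is charged by $\sigma_j$, $c$ is a two-letter word over $I_{j+1}$, and $\ell$ is a $c$-curve. The set $G$ consists of the \emph{leaves} $v\in I_0^N$ and of the pairs $(t,J)$, where $t$ is a site and $J\subseteq\ell$. When evaluating $K$, we identify a leaf $v$ with the set $\langle v\rangle$, and a pair $(t,J)$ with the set
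\[
\langle v\rangle\cup\bigcup_{i\in J}\langle vic\rangle.
\]
Different elements of $G$ may give the same set. In both cases, $\bar g=\langle v\rangle$ is called the \emph{stem} of $g\in G$.

Let $x$ be an element of $G$ or a stem, and let $t=(j,v,c,\ell)$ be a site. Then
\begin{equation}\label{eq:kappa}
\begin{split}
K(x,(t,J))&=K(x,\langle v\rangle)+\sum_{i\in J}\kappa_t(x,i),\\
\kappa_t(x,i)&=\beta_j\Big(\one\{vi\in x\}-\tfrac12\one\{vic_1\in x\}-\tfrac12\one\{vic_1c_2\in x\}\Big).
\end{split}
\end{equation}
The set $x$ is closed under taking non-empty prefixes. Hence $|\kappa_t(x,i)|\le|\beta_j|$, and $\kappa_t(x,i)=0$ unless $vi\in x$. The key property is that
\begin{equation}\label{eq:five}
\kappa_t(x,i)\ne0\quad\text{for at most five $i\in\ell$.}
\end{equation}
Indeed, if $x$ contains $vi$ for two different $i\in I_j$, then $x$ branches at $v$, so it is a pair with a site $(j,v,c',\ell')$. If $c'\ne c$, only the letters $i\in\ell\cap\ell'$ contribute. If $c'=c$, the three terms in \eqref{eq:kappa} cancel. In particular, if $g$ itself has site $t$, then $\kappa_t(g,\cdot)=\kappa_t(\bar g,\cdot)=0$. It follows that $K(g,g)=K(\bar g,\bar g)$ for all $g\in G$.

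\emph{The measure $\lambda$.} Choose $b_0,\dots,b_{5m}$ such that $f'(0)=\sum_rb_rf(r/(5m))$ for all polynomials $f$ of degree at most $5m$, and put $C_m=\sum_r|b_r|$. Let $\pi_{t,u}$ be the law of $(t,J)$ when each $i\in\ell$ belongs to $J$ independently with probability $u$. Define
\[
\nu_j=\frac{1}{q_j^2q_{j+1}^4}\sum_{t=(j,v,c,\ell)}\sigma_j(\{v\})\sum_{r=0}^{5m}b_r\,\pi_{t,r/(5m)},\qquad\lambda=M_0^N\delta-\sum_{j\ge0}\nu_j.
\]
Here $M_0^N\delta$ is the uniform distribution on the leaves, where $K(g,g)=1$. For given $j$ and $v$, there are $q_jq_{j+1}^4$ sites. Therefore
\[
\sum_j\|\nu_j\|_{TV}\le C_m\sum_j2^jN/q_j\le C_m\sum_j(2^jN)^{1-\vartheta},
\]
and (T2) holds for large $N$.

To prove (T1), fix $g_1,\dots,g_m\in G$ and a bounded function $\psi$ on $\R^m$, and put $\Psi(y)=\psi(K(g_1,y),\dots,K(g_m,y))$. For a measure on words, the integral of $\Psi$ means that of $v\mapsto\Psi(\langle v\rangle)$. By \eqref{eq:five}, $\Psi((t,J))$ depends only on the intersection of $J$ with a fixed set of at most $5m$ letters. So $\int\Psi\diff\pi_{t,u}$ is a polynomial in $u$ of degree at most $5m$. Its derivative at zero is $\sum_{i\in\ell}(\Psi(\langle vic\rangle)-\Psi(\langle v\rangle))$. Since the $c$-curves partition $I_j$, summation over the sites yields
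\[
\int\Psi\diff\nu_j=\int\Psi\diff\big((M_{j+1}^2M_j-1)\sigma_j\big).
\]
For large $j$, none of the $g_i$ contains a word of type $j$, and then $\int\Psi\diff((M_j-1)\sigma_j)=0$. By \eqref{eq:telescope}, the sum of all $\int\Psi\diff\nu_j$ thus equals the integral of $\Psi$ with respect to $(M_0-1)\sigma_0=M_0^N\delta-\delta$. Hence $\int\Psi\diff\lambda=\Psi(\emptyset)=\psi(0)$, which is (T1).

\emph{The function $U$.} Let $r(g,g')$ be the number of words of type $0$ in $\bar g\cap\bar g'$. Put $U(g,g')=(r(g,g')-1)^+/N$ for $g\ne g'$, and $U(g,g)=K(g,g)$. As $r$ is the length of a common prefix, \eqref{eq:stemweight} gives (T3). We have $K-U=E+R+R^\top$ with
\[
E(g,g')=K(\bar g,\bar g')-U(g,g'),\qquad R(g,g')=\tfrac12\big(K(g,g'\setminus\bar g')+K(\bar g,g'\setminus\bar g')\big).
\]
The function $E$ vanishes on the diagonal. Off the diagonal, it is the total weight of those words in $\bar g\cap\bar g'$ that have length one or positive type. In any stem, the absolute weights of such words add up to at most $3/N$. Hence $\gamma(E)\le6/N$.

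For a site $t=(j,v,c,\ell)$, let $O_t=\{(t,J)\;|\;J\subseteq\ell\}$. Let $A_t$ be the set of $g\notin O_t$ that contain $vi$ for some $i\in\ell$. Then $R$ vanishes outside $\bigcup_tA_t\times O_t$. By \eqref{eq:kappa} and \eqref{eq:five}, $R(g,(t,J))$ is the inner product of the indicator of $J$ with a vector of norm at most $\sqrt5\,|\beta_j|$ that does not depend on $J$. So $\gamma(R|_{A_t\times O_t})\le a_t:=|\beta_j|\sqrt{5q_j}$. Each $g$ contains at most $3q_j$ words of type $j$, and each of them accounts for at most one site for each $c$. Therefore
\[
\sum_{t:\,g\in A_t}a_t^p\le\sum_j3q_jq_{j+1}^4(5q_j)^{p/2}|\beta_j|^p\le C_p\sum_j(2^jN)^{\vartheta(5+p/2)-p}
\]
with a constant $C_p$. The exponent is negative by the choice of $\vartheta$. For large $N$, the right hand side is at most $\varepsilon^p$ and $6/N\le\varepsilon$, so (T4) holds.
\end{proof}

It remains to extend Lemma \ref{lem:equilateral} to the class $\mathcal{E}_p$. We call a function of the form $\|f(z)-f(z')\|_{L^p}^p$ an \emph{$L^p$-cost}. Convergent non-negative combinations of countably many $L^p$-costs are again $L^p$-costs.

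\begin{lemma}\label{lem:Lp}
For $p>2$, there is $\eta>0$ such that, for every finite set $Z$ and every $E\in\eta\mathcal{E}_p$ on $Z$, the function $(1+E(z,z'))\one\{z\ne z'\}$ is an $L^p$-cost.
\end{lemma}

\begin{proof}
Let $R$ be $p$-sparse on $Z$. We discard all $t$ for which $A_t$ or $O_t$ is empty. Then finitely many $t$ remain, and $a_t\le1$. Put
\[
\alpha(b)=\frac{(1+b)^p+(1-b)^p}{2}-1-b^p,\qquad\omega(b)=\frac{(1+b)^p-(1-b)^p}{2}.
\]
Choose $b_0\in(0,1)$ such that $|\alpha(b)|\le b/4$ and $\omega(b)\ge b$ for $0<b\le b_0$.

Fix $t$ and let $b=b_0a_t$. On $A_t\times O_t$, the function $(\alpha(b)-b_0R/4)/\omega(b)$ has $\gamma$-norm at most $1/2$. Since $A_t\cap O_t=\emptyset$, Grothendieck's inequality provides random signs $\zeta(z)$, $z\in A_t\cup O_t$, such that this function equals $\mathbb{E}\,\zeta(z)\zeta(z')$. Let $f_t(z)$ be $b\zeta(z)$ on $A_t$, $\zeta(z)$ on $O_t$, and zero elsewhere. The numbers $w_t(z)=|f_t(z)|^p$ are not random. A direct computation shows that
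\[
\mathbb{E}|f_t(z)-f_t(z')|^p-w_t(z)-w_t(z')
\]
equals $\alpha(b)-\omega(b)\,\mathbb{E}\,\zeta(z)\zeta(z')=b_0R(z,z')/4$ on $A_t\times O_t$. It equals
\[
\sqrt{w_t(z)w_t(z')}\,\big(2^{p-1}-2-2^{p-1}\,\mathbb{E}\,\zeta(z)\zeta(z')\big)
\]
on $A_t\times A_t$ and on $O_t\times O_t$, and it vanishes if $z$ or $z'$ lies outside $A_t\cup O_t$.

We now sum over $t$. By \eqref{eq:sparse}, the contributions of the sets $A_t\times A_t$ add up to a difference of two Gram matrices with diagonals at most $2^{p-1}$. The same holds for the sets $O_t\times O_t$, because the $O_t$ are disjoint. Also, $\sum_tw_t(z)\le2$. We thus obtain an $L^p$-cost
\[
D_1=\tfrac{b_0}{4}(R+R^\top)+E_1,
\]
where $E_1$ is symmetric and $\gamma(E_1)\le4+2^{p+1}$. If $E=\eta(E_0+R+R^\top)$ with $E_0\in\mathcal{E}$, then
\[
1+E=\frac{4\eta}{b_0}D_1+\Big(1+\eta E_0-\frac{4\eta}{b_0}E_1\Big).
\]
For $\eta$ small, depending only on $p$, the last bracket agrees off the diagonal with an $L^p$-cost. This is Lemma \ref{lem:equilateral} for $F=\{-1,0,1\}\subset\R$.
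\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:allorders}]
Apply Lemma \ref{lem:product} to the templates of Lemma \ref{lem:infinite}, with $\eta\le1/6$ as in Lemma \ref{lem:Lp}. On a finite subset of $\Omega$, the integral \eqref{eq:D} is a countable non-negative combination of its integrands, and each of them is an $L^p$-cost by Lemma \ref{lem:Lp}. Hence $(\Omega,D^{1/p})$ is a bounded separable metric space whose finite subsets embed isometrically into $L^p$. It therefore embeds isometrically into an ultrapower of $L^p$, which is again an $L^p$-space \citep{DCK}. A separable subspace of an $L^p$-space is linearly isometric to a subspace of $L^p([0,1])$. Lemma \ref{lem:product}(ii) completes the proof.
\end{proof}

\section{Indistinguishable measures on Wasserstein spaces}\label{sec:measures}

For distributional data, the observations belong to the space $\mathcal{W}_p(\R^d)$ of probability measures with finite $p$-th moment, equipped with the Wasserstein distance $W_p$. In their example on Wasserstein space, \citet[Section 5]{ZGD} replace $W_2$ by a Hilbertian distance between transport maps. On the whole of $\R^d$, $d\ge2$, the distance $W_p$ itself supports none of the methods in Theorem \ref{thm:main}.

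\begin{theorem}\label{thm:Wasserstein}
Statements (a) to (e) of Theorem \ref{thm:main} hold on $\mathcal{W}_p(\R^d)$ if $d=1$ and $p\le2$. In all other cases, each of them fails.
\end{theorem}

\begin{proof}
We first show that the space is closed under $\ell^p$-sums, with $X_0$ the compactly supported measures. Let $F\subseteq X_0$ be finite, and let the weights $w_n$ be summable and not all zero. A translation and a dilation only rescale the weights. We may therefore assume that all members of $F$ are carried by a compact set $C\subseteq\{1\le|z|\le2\}$ of diameter at most $1/2$. Choose $s>0$ such that the numbers $a_n=w_n(4^ns)^{-p}$ add up to one. For $x\in F^{\mathbb{N}}$, let $Tx=\sum_na_nx_n'$, where $x_n'$ is the image of $x_n$ under $z\mapsto4^nsz$. The $p$-th moment of $Tx$ is at most $2^p\sum_nw_n$.

The set $C_n=4^nsC$ has diameter at most $4^ns/2$, and distance at least $4^ns/2$ from all other $C_i$. Under a coupling of $Tx$ and $Ty$, the mass that leaves $C_n$ equals the mass that enters it. Matching these two portions inside $C_n$, for every $n$, does not increase the cost. Hence $W_p(Tx,Ty)^p=\sum_nw_nW_p(x_n,y_n)^p$.

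It remains to decide when $W_p^p$ is negative definite. For $d=1$ and $p\le2$, it is, because quantile functions embed the space isometrically into $L^p([0,1])$. For $p>2$, it is not, because the space contains a line of point masses. For $d\ge2$, consider the six uniform distributions on two corners of a unit square. We call them diagonals and sides. The quantity $2W_p^p$ equals $2$ between the two diagonals and between opposite sides. It equals $1$ between a diagonal and a side, and $u=\min\{2,2^{p/2}\}$ between adjacent sides. With coefficients $1/2$ for the diagonals and $-1/4$ for the sides, its quadratic form is
\[
1+\frac{1+u}{2}-2=\frac{u-1}{2}>0.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

On spaces that are closed under $\ell^p$-sums, balls centered at the data and larger ensembles identify all distributions only where a characteristic radial kernel already does. Outside this range, these methods need either assumptions on the distributions or structure beyond the metric. The kernels of \citet{ZGD} that are built from Gaussian measures on the dual space, or from embeddings into Hilbert spaces, use such structure and remain available. Our results do not concern procedures whose order grows with the sample size, such as nearest neighbor tests.

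Several questions are left open. We do not claim that the bound $p>10$ in Theorem \ref{thm:allorders} is sharp. For $2<p\le10$ and for Wasserstein spaces, we have obtained $m$-indistinguishable measures only for $m=1$, although distance scores of every order are excluded there. Finally, the proof of Theorem \ref{thm:Wasserstein} uses that $\R^d$ is unbounded, and we do not know whether the ball divergence separates all laws of random measures on a compact square.

\end{document}
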